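# ON EQUILIBRIUM PRICING BEYOND CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify families of utility functions by the difficulty of pricing the Fisher markets, and the mixed markets with retained money, that can be built from them. Utilities are continuous, monotone, quasi-concave and locally non-satiated, and a consumer may apply one to any goods in any units. We introduce a scale of laws of demand indexed by $1\le q\le\infty$, in which $q=2$ is the classical law, and prove the following. 1. If a family contains the one-good utility and all its markets have connected equilibrium price sets, then it obeys one of these laws. Conversely, for single-valued demand, each law makes equilibrium prices unique whenever every good has a one-good consumer. 2. Under any of the laws, or under gross substitutability, a randomized price adjustment with a demand oracle finds an $\epsilon$-equilibrium in time polynomial in the market size and $1/\epsilon$. 3. Every other family that contains three elementary utilities is PPAD-hard for some constant $\epsilon$. We also construct a continuum of concave two-good utilities, each of them tractable, such that any two together with the elementary utilities are PPAD-hard.

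*Mathematics subject classification:* 91B50, 90C33, 68Q17.

*Key words:* Competitive equilibrium, Non-homogeneous utility, Law of demand, Complexity dichotomy.

## 1. Introduction

Arrow and Debreu [1] proved that market-clearing prices exist under weak assumptions on preferences. Whether such prices can be found efficiently is a separate matter, even in the model of Fisher [3], where consumers with fixed budgets buy a fixed stock of goods.

The basic positive result is the convex program of Eisenberg and Gale [13, 14] for homogeneous utilities. Chen, Ye and Zhang [4] extended it to a *mixed* market, in which consumers may keep part of their money. They then asked whether the approach reaches general non-homogeneous utilities, and proved that the Fisher equilibrium set is convex for

$$\sum_j a_j(x_j+b_j)^{d_j}\quad\text{and}\quad\sum_j a_j\log(x_j+b_j),\qquad a_j,b_j\ge0,\ \ 0<d_j\le1. \tag{1.1}$$

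Other sufficient conditions for good behavior are gross substitutability, diagonal dominance and the law of demand; see [2, 7, 19].

On the negative side, Fisher markets with separable piecewise-linear concave utilities are PPAD-hard [6, 23], even at constant accuracy [10]. Chen, Paparas and Yannakakis [5] asked whether some property of a family of utilities separates the tractable families from the hard ones. They worked with exchange markets, for which they found a general sufficient condition for hardness.

This paper gives such a property for the Fisher and mixed markets. Let $x(p)$ be the demand of a consumer with a fixed budget, let $1<q<\infty$, and put $r_j=p_j^{1/(q-1)}$. The *$q$-law of demand* states that

$$\sum_j \operatorname{sgn}(r_j-r_j')\,|r_j-r_j'|^{q-1}\,\big(x_j(p)-x_j(p')\big)\le0\qquad\text{for all } p,p'>0. \tag{1.2}$$

The classical law is $q=2$. The endpoints $q=1$ and $q=\infty$, defined in Section 2, are column and row diagonal dominance. For families of continuous, monotone, quasi-concave and locally non-satiated utilities, applied to any goods in any units, we show:

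1. If a family contains the one-good utility and its equilibrium price sets are all connected, then it obeys the $q$-law for some $q\in[1,\infty]$. A converse holds for single-valued demand. In that case, for $1<q<\infty$, the positive equilibrium prices form a convex set in the coordinates $r$ (Theorem 3.1).
2. Given a demand oracle, one randomized price adjustment rule, which does not depend on $q$, finds an $\epsilon$-equilibrium under any of the laws. Its running time is polynomial in the market size and $1/\epsilon$ (Theorem 4.1).
3. If a family obeys none of the laws, is not gross substitutes, and contains three particular utilities of the form (1.1), then finding an $\epsilon$-equilibrium is PPAD-hard for a constant $\epsilon$ (Theorem 5.1). Gross substitutes families are tractable, and in the Fisher market they already obey the $1$-law.
4. For every $1<q<\infty$, some separable concave utility of two goods obeys the $q$-law and no other (Theorem 5.2).

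Thus connectedness of the equilibrium sets is enough for an approximation scheme, whether or not a convex program is known. The classical law of demand describes only one of a continuum of maximal families with this guarantee.

Polynomial time in [4] means polynomial in $\log(1/\epsilon)$, which is more than item 2 provides. For smooth demand and fixed $1<q<\infty$, Theorem 4.2 reduces that stronger goal to computing fixed points of $\ell_q$-contractions, for which polynomial-time algorithms have recently appeared [8, 24]. We do not classify exchange markets.

We take from [5] the way a family generates markets, and the idea of combining an upward-sloping demand with linear consumers to obtain hardness. Smoothing demand by dispersing units is familiar from aggregation theory [16]. The main new step is Lemma 3.1, where Pólya's theorem on positive forms [22] turns separate violations of the laws into a single market. Its positivity argument is of the kind studied in [12].

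We use the following notation. The vector of ones is $\mathbf 1$, the coordinatewise product is $\circ$, and $t^{\langle\alpha\rangle}=\operatorname{sgn}(t)|t|^\alpha$. Scalar functions act on vectors coordinatewise. The Jacobian of $F$ is $\nabla F$, and $\|\cdot\|_q$ denotes both the $\ell_q$ norm and its operator norm.

## 2. The Fisher and Mixed Markets

A *utility* is a continuous, monotone, quasi-concave and locally non-satiated function of finitely many non-negative arguments. One argument may be designated as money. A utility written with logarithms is identified with its exponential. Let $\mathcal U$ be any family of utilities.

A *market over $\mathcal U$* has $n$ goods with supplies $c_j>0$ and $m$ consumers with budgets $w_i>0$. Consumer $i$ chooses $u\in\mathcal U$, distinct goods $j_1,\dots,j_k$ and positive units $a_0,\dots,a_k$. At prices $p>0$ she solves

$$\begin{array}{ll}\text{maximize}& u(x_{ij_1}/a_1,\dots,x_{ij_k}/a_k,\ s_i/a_0)\\ \text{subject to}& p^Tx_i+s_i\le w_i,\quad x_i,s_i\ge0.\end{array} \tag{2.1}$$

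The retained money $s_i$ is present only if $u$ has a money argument. If no member of $\mathcal U$ has one, we call $\mathcal U$ a *Fisher family*. An *equilibrium* consists of prices $p>0$ and optimal bundles with $\sum_i x_{ij}=c_j$ for all $j$.

A bundle of consumer $i$ contains only her own goods $j_1,\dots,j_k$ and money. This convention matters at constant accuracy; see [11]. The bundle is *$\epsilon$-optimal* if it is affordable and at least as good as every bundle costing at most $(1-\epsilon)w_i$. With $W=\sum_iw_i$, an *$\epsilon$-equilibrium* consists of prices $p>0$ and $\epsilon$-optimal bundles such that

$$\sum_ix_{ij}\le(1+\epsilon)c_j,\qquad p_j\Big(c_j-\sum_ix_{ij}\Big)\le\frac{\epsilon W}{n},\qquad\forall j. \tag{2.2}$$

The three *elementary utilities* are

$$x_1,\qquad x_1+x_2,\qquad \log x_1+\log(1+x_2). \tag{2.3}$$

A market is *covered* if every good has a one-good consumer, that is, a consumer who applies the utility $x_1$ to it.

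### 2.1. Smoothed consumers and demand matrices

Let $\sigma_u(y)$ be the set of spending vectors $e^y\circ x$, where $x$ maximizes $u$ at prices $e^y$ and budget $1$. Here money is priced like any other argument. The set $\sigma_u(y)$ is a non-empty convex subset of the unit simplex, and $\sigma_u$ has a closed graph.

A consumer with budget $w$ and units $a$ spends $w\,\sigma_u(y+\theta)$. Here $y$ lists the log-prices of her goods, with $0$ for money, and $\theta=\log(a/w)$ is her *shift*. Budget and shift can be chosen independently.

The next fact is known [18], and we include a short proof.

**Lemma 2.1.** *For almost every $y$, the set $\sigma_u(y)$ is a single point.*

*Proof.* Two distinct optimal bundles $x,x'$ at prices $p$ both cost $1$, so they are not proportional. Hence $h^Tx>0>h^Tx'$ for some rational vector $h$. Let $P_h$ be the set of prices at which such a pair exists. It is a countable union of compact sets.

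Suppose that $p,p'\in P_h$ differ by a non-zero multiple of $h$. Then some optimal bundle at $p$ costs less than $1$ at $p'$. By non-satiation, the optimal utility is strictly larger at $p'$ than at $p$. The reverse holds by symmetry, a contradiction. So every line parallel to $h$ meets $P_h$ at most once, and $P_h$ is a null set. □

For $\omega>0$, let $\zeta$ have independent coordinates with the symmetric triangular density on $[0,\omega]$, and put

$$\sigma_u^\omega(y)=\mathbb E\,\sigma_u(y+\zeta).$$

The derivative of this density has $L^1$ norm $4/\omega$. Thus $\sigma_u^\omega$ is continuously differentiable, and each column of its Jacobian has $\ell_1$ norm at most $4/\omega$. A *smoothed consumer* is one who spends $w\,\sigma_u^\omega(y+\theta)$. The *demand matrices* of $u$ are the matrices

$$J=\operatorname{diag}\big(\sigma_u^\omega(y)\big)-\nabla\sigma_u^\omega(y), \tag{2.4}$$

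for all $y$ and $\omega$, with the row and column of money deleted.

Suppose that a group of smoothed consumers spends $E(y)$ on the goods at prices $p=e^y$. Its demand $D(y)=e^{-y}\circ E(y)$ satisfies

$$\nabla D(y)=-\operatorname{diag}(p)^{-1}A(y),\qquad A(y)=\operatorname{diag}(E(y))-\nabla E(y)=\sum_iw_iJ_i, \tag{2.5}$$

where $J_i$ is a demand matrix placed on the rows and columns of the goods of consumer $i$. We call any finite sum of this kind an *aggregate*. By choosing the shifts, every aggregate can be obtained as $A(0)$.

### 2.2. The $q$-law of demand

For $1<q<\infty$, a square matrix $J$ is *$q$-accretive* if

$$\sum_jv_j^{\langle q-1\rangle}(Jv)_j\ge0,\qquad\forall v. \tag{2.6}$$

It is *$1$-accretive* if $J_{jj}\ge\sum_{k\ne j}|J_{kj}|$ for all $j$, which is equivalent to (2.6) with $q=1$ for vectors without zero entries. It is *$\infty$-accretive* if $J_{jj}\ge\sum_{k\ne j}|J_{jk}|$ for all $j$.

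These matrices form a closed convex cone containing the non-negative diagonal matrices. The property is preserved by relabeling indices, padding with zeros and taking principal submatrices. By the Lumer–Phillips theorem [17],

$$J\text{ is $q$-accretive}\iff\|e^{-tJ}\|_q\le1\ \text{ for all }t\ge0. \tag{2.7}$$

By (2.7) and Riesz–Thorin interpolation, the exponents for which a given $J$ is accretive form a closed, possibly empty, interval in $[1,\infty]$.

**Definition 2.1.** A utility, or a family, *obeys the $q$-law* if all its demand matrices are $q$-accretive. It is *gross substitutes* if none of them has a positive off-diagonal entry.

If $\sigma_u$ is continuously differentiable, one may use $\sigma_u$ itself in (2.4). Indeed, the smoothed matrices are averages of the unsmoothed ones and converge to them. We record three examples.

- A homogeneous utility obeys the $2$-law. Its demand is a supergradient of a concave function of $p$, and averaging preserves this.
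- The elementary utilities are gross substitutes and obey every law. The first has $J=(1)$. With $\sigma$ the smoothed shares, the other two have
$$\operatorname{diag}(\sigma)+\gamma\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\ \ \gamma\ge0,\qquad \operatorname{diag}(\sigma)+\gamma\begin{pmatrix}0&-1\\0&1\end{pmatrix},\ \ 0\le\gamma\le\sigma_1.$$
The last form follows from the unsmoothed share $\sigma_2=\max\{0,1-p_2\}/2$. All these matrices are accretive for $q=1$ and $q=\infty$.
- A gross substitutes Fisher family obeys the $1$-law, because the column sums of (2.4) are then the non-negative shares.

**Lemma 2.2.** *Let $1<q<\infty$ and let $u$ have single-valued demand. Then $u$ obeys the $q$-law if and only if every consumer who uses $u$ satisfies* (1.2).

*Proof.* Smoothed demands are averages of ordinary ones, and they converge to the ordinary demand as $\omega\to0$. So it suffices to consider smoothed consumers. Put $\alpha=q-1$ and move $r$ along a line with velocity $\xi$. Then $y=\alpha\log r$ has velocity $v$ with $v_j=\alpha\xi_j/r_j$. Since $p_j=r_j^\alpha$, formula (2.5) gives

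$$\frac{d}{dt}\sum_j\xi_j^{\langle\alpha\rangle}D_j=-\alpha^{-\alpha}\sum_jv_j^{\langle\alpha\rangle}(Av)_j. \tag{2.8}$$

Integration shows that (2.6) implies (1.2). Letting $r'$ tend to $r$ along the line gives the converse. □

### 2.3. Ideal markets

Our constructions are easier to describe in an idealized form. An *ideal market* may contain smoothed as well as ordinary consumers. It may also contain *pinned* goods, which have price $1$ and need not clear. Every other good must have a one-good consumer.

The *$l$-th realization* of an ideal market is a covered market with rational data, obtained as follows.

- Each smoothed consumer is split into finitely many ordinary ones. The distribution of their shifts, weighted by budget, converges weakly to that of $\theta+\zeta$ as $l\to\infty$.
- Each pinned good receives supply $l$ and a one-good consumer with budget $l$.
- All other data are rounded, with errors tending to zero.

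**Lemma 2.3.** *Take prices and $\epsilon_l$-optimal bundles in the $l$-th realization, where $\epsilon_l\to0$. Suppose that, for each good, either the money spent on it minus the value of its supply tends to zero, or the good is not pinned and its price stays between positive constants. Then, along a subsequence, the prices converge to positive limits, equal to $1$ on pinned goods. Moreover, the spending of each consumer or split group converges to a spending vector of the corresponding ideal consumer at the limit prices.*

*Proof.* Spending on a pinned good is $l+O(1)$, and spending on any other good lies between positive constants. This gives the assertion on prices. By continuity of the utilities, a limit of $\epsilon_l$-optimal bundles is optimal, which handles ordinary consumers.

For a split group, represent the shifts by random vectors that converge almost surely to $\theta+\zeta$. By Lemma 2.1, the optimal bundle at the limit is almost surely unique. Hence the spending shares converge almost surely, and bounded convergence applies. □

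## 3. Necessary and Sufficient Condition for Connected Equilibrium Sets

### 3.1. Aggregating violations of the laws

The laws may fail for different utilities, at different prices and in different directions. The next lemma combines these failures. We use Pólya's theorem [22]: if a homogeneous polynomial $P(z_0,z_1)$ is positive on the segment $S=\{z\ge0:z_0+z_1=1\}$, then all coefficients of $(z_0+z_1)^MP$ are positive for large $M$.

**Lemma 3.1.** *If $\mathcal U$ obeys the $q$-law for no $q\in[1,\infty]$, then some aggregate of its demand matrices has a negative principal minor.*

*Proof.* If all demand matrices are diagonal, then one has a negative diagonal entry and we are done. Assume that some demand matrix is not diagonal.

A *test* is a pair $(J,v)$, where $J$ is a demand matrix and the numbers $|v_j|$ are positive and distinct. Define

$$\gamma_j=-\operatorname{sgn}(v_j)(Jv)_j,\qquad f(\alpha)=\frac{\sum_j\gamma_j|v_j|^\alpha}{\sum_j|v_j|^\alpha}.$$

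The function $f$ extends to $\alpha\in[-\infty,\infty]$ and is jointly continuous in $(v,\alpha)$. Its values at $+\infty$ and $-\infty$ are the $\gamma_j$ belonging to the largest and the smallest $|v_j|$.

For each $\alpha\in[-\infty,\infty]$, some test has $f(\alpha)>0$:

- If $0\le\alpha<\infty$, perturb a vector that violates (2.6) for $q=\alpha+1$.
- If $\alpha=\infty$, take a row with $J_{jj}<\sum_{k\ne j}|J_{jk}|$. Put $v_j=1$, and give the other $v_k$ absolute values slightly below $1$ and signs with $J_{jk}v_k\le0$.
- If $-\infty\le\alpha<0$, take a row $j$ with a non-zero off-diagonal entry. Fix the $v_k$, $k\neq j$, so that $t=\sum_{k\ne j}J_{jk}v_k\ne0$. Let $v_j$ tend to zero with the sign opposite to $t$. Then $f(\alpha)\to|t|$.

By compactness, there are finitely many tests $(J^a,v^a)$ such that $\max_af^a>0$ on $[-\infty,\infty]$. This survives small perturbations and positive rescalings of the $v^a$. We may therefore assume, for one number $\rho>1$, that

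$$|v_j^a|=\rho^{k_{aj}},$$

where for each $a$ the $k_{aj}$ are distinct integers with minimum $0$ and maximum $d_a$. Consider the forms

$$P_a(z_0,z_1)=\sum_j\gamma_j^a\,z_1^{k_{aj}}z_0^{d_a-k_{aj}}.$$

At the point of $S$ with $z_1/z_0=\rho^\alpha$, the form $P_a$ has the sign of $f^a(\alpha)$. This includes both endpoints. Thus $\max_aP_a>0$ on $S$, and for small $\eta>0$,

$$\sum_a\big(\max\{P_a,0\}+\eta\big)P_a>0\quad\text{on }S.$$

Replace each multiplier in parentheses by its Bernstein polynomial $Q_a$ of degree $N-d_a$, which is a form with positive coefficients. For large $N$, the form $\sum_aQ_aP_a$ of degree $N$ is still positive on $S$. Multiply all $Q_a$ by a large power of $z_0+z_1$, and call the new degree $N$ again. Write $\lambda_{at}$ for the coefficient of $z_1^tz_0^{N-d_a-t}$ in $Q_a$. By Pólya's theorem,

$$C_h:=\sum_{a,t,j:\ k_{aj}+t=h}\lambda_{at}\gamma_j^a>0,\qquad h=0,\dots,N. \tag{3.1}$$

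Now take $2(N+1)$ goods, labeled $(\pm,h)$ for $0\le h\le N$, and put $v_{(\pm,h)}=\pm\rho^h$. For each $a$, each $t\in\{0,\dots,N-d_a\}$ and each sign $\varsigma$, place a copy of $J^a$ with weight $\lambda_{at}\rho^{-t}$. Its $j$-th index goes to the good

$$\big(\varsigma\operatorname{sgn}v_j^a,\ k_{aj}+t\big).$$

These goods are distinct, and the restriction of $v$ to them is $\varsigma\rho^tv^a$. Let $A$ be the resulting aggregate. For a given good $(\pm,h)$ and a triple $(a,t,j)$ with $k_{aj}+t=h$, exactly one choice of $\varsigma$ sends $j$ to that good. Therefore

$$(Av)_{(\pm,h)}=\mp C_h.$$

By (3.1), $(A+\Delta)v=0$ for a positive diagonal matrix $\Delta$. But $\det(A+\Delta)$ equals $\det\Delta$ plus a positive combination of the principal minors of $A$. One of those minors must be negative. □

### 3.2. An upward-sloping demand

We use the theorem of Gale and Nikaido [15] in the form given in [20]. If $F:\mathbf R^k\to\mathbf R^k$ is continuously differentiable and all principal minors of $\nabla F$ are everywhere positive, then for any $y\ne y'$,

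$$(y_j-y_j')\big(F_j(y)-F_j(y')\big)>0\quad\text{for some }j. \tag{3.2}$$

**Lemma 3.2.** *Suppose that $\mathcal U$ contains the one-good utility and obeys no $q$-law. Then there is an ideal market with a distinguished good, called its port, that has the following property. For each log-price $y$ of the port, there are unique prices that clear the other unpinned goods. The resulting demand $g(y)$ for the port is continuously differentiable, $e^yg(y)$ lies between positive constants, and $g'(y)>0$ for some $y$.*

*Proof.* By Lemma 3.1, there is a group of smoothed consumers whose matrix $A(y)$ has a negative principal minor somewhere. Choose an inclusion-minimal set $K$ of goods such that the principal submatrix $A_K(\bar y)$ has negative determinant for some $\bar y$. After changing shifts, $\bar y=0$.

Pin the goods outside $K$. Give each good of $K$ a one-good consumer with budget $\tau>0$, so small that $\det(A_K(0)+\tau I)<0$. Choose a port $a\in K$ and put $K'=K\setminus\{a\}$. Let the supply $c_j$ of each $j\in K'$ be its total demand at $y=0$.

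For fixed $y_a$, the clearing equations are

$$y_j=\log\frac{E_j(y)+\tau}{c_j},\qquad j\in K'.$$

The right side is bounded and continuous, so Brouwer's theorem gives a solution. By minimality of $K$, all principal minors of $A_{K'}(y)$ are non-negative for every $y$. Hence those of $A_{K'}(y)+\tau I$ are positive. By (2.5) and (3.2) the solution is unique, and by the implicit function theorem it is continuously differentiable in $y_a$. The Schur complement formula gives

$$g'(0)=-\frac{\det(A_K(0)+\tau I)}{\det(A_{K'}(0)+\tau I)}>0,$$

where an empty determinant is $1$. Finally, spending on the port lies between $\tau$ and the total budget. □

We may change all shifts in the port coordinate by a common amount, and scale all budgets and supplies by a common factor. So for any $\lambda>0$ and any real $t$, we can attach the demand $\lambda g(y+t)$ to a good, using private auxiliary goods.

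### 3.3. The equilibrium set

**Theorem 3.1.** *Let $\mathcal U$ contain the one-good utility.*

*(a) If $\mathcal U$ obeys no $q$-law, then some covered market over $\mathcal U$ has a disconnected set of equilibrium prices.*

*(b) Suppose that $\mathcal U$ obeys the $q$-law and has single-valued demands. Then every covered market over $\mathcal U$ has exactly one equilibrium price vector. If $1<q<\infty$, the positive equilibrium prices of every market over $\mathcal U$ form a convex set in the coordinates $p^{1/(q-1)}$.*

*In particular, for single-valued demands and covered markets, connectedness in all markets, uniqueness in all markets, and the existence of a law are equivalent.*

*Proof.* (a) In Lemma 3.2, choose $t_1<t_2$ and a supply $c_a$ for the port with $g(t_1)<c_a<g(t_2)$. By Lemma 2.3, a realization with large $l$ has the following property. Whenever all other goods clear, the port is under-demanded if $p_a=e^{t_1}$ and over-demanded if $p_a=e^{t_2}$.

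To a positive vector $\mu$, associate the prices

$$p_j=\mu_j/c_j\quad(j\ne a),\qquad p_a=\min\{\mu_a/c_a,\ e^{t_1}\}.$$

Map $\mu$ to the set of total spending vectors at these prices. Since the market is covered, all values lie in a compact box of positive vectors, and Kakutani's theorem gives a fixed point. There all other goods clear, and demand for the port is at least its supply. Hence $p_a<e^{t_1}$, and the fixed point is an equilibrium.

Using $\max\{\mu_a/c_a,e^{t_2}\}$ instead gives an equilibrium with $p_a>e^{t_2}$. No equilibrium has $p_a=e^{t_1}$, so the set is disconnected.

(b) Existence in a covered market follows from the same fixed-point argument without truncation. For uniqueness, halve the budget of each one-good consumer and smooth all consumers. The matrix (2.5) is then $q$-accretive plus a positive multiple of $I$. By (2.7), the eigenvalues of its principal submatrices have positive real parts, so its principal minors are positive.

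Given $y\neq y'$, apply (3.2) to $-D$ and let $\omega\to0$. We obtain an index $j$ with $y_j\ne y_j'$ and

$$(y_j-y_j')\big(D_j(y)-D_j(y')\big)\le0$$

for the unsmoothed demand. Restoring the halved budgets makes the inequality strict. So $y$ and $y'$ cannot both clear the market.

For convexity, let $Z(r)$ be the excess demand in the coordinates $r=p^{1/(q-1)}$. Let $\bar r$ lie on the segment between two zeros $r^0,r^1$ of $Z$. For small $h>0$, Brouwer's theorem on a ball around $\bar r$ gives a solution of $r=\bar r+hZ(r)$. By Lemma 2.2 and Hölder's inequality, for $i=0,1$,

$$\|r-r^i\|_q^q\le\sum_j(r_j-r_j^i)^{\langle q-1\rangle}(\bar r_j-r_j^i)\le\|r-r^i\|_q^{q-1}\|\bar r-r^i\|_q.$$

Thus $r$ is no farther than $\bar r$ from either endpoint. Strict convexity of the norm forces $r=\bar r$, so $Z(\bar r)=0$. □

## 4. Price Adjustment for the Markets that Obey a Law

A *demand oracle* returns an optimal bundle of a given consumer at given prices and budget. We count oracle calls, random draws and real arithmetic operations, including exponentials. Throughout this section $0<\epsilon<1$, and units are chosen so that $c=\mathbf 1$ and $W=1$.

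**Lemma 4.1.** *Suppose that $B-\gamma I$ is $q$-accretive, $\|B\|_q\le\Gamma$ and $0<\gamma\le\Gamma$. For $h=\gamma/(4\Gamma^2)$ we have $\|I-hB\|_q\le1-h\gamma/2$.*

*Proof.* We have $h\gamma\le h\Gamma\le1/4$. By (2.7) and the exponential series,

$$\|I-hB\|_q\le e^{-h\gamma}+h^2\Gamma^2\le1-\tfrac34h\gamma+\tfrac14h\gamma.\qquad\square$$

**Theorem 4.1.** *Suppose that $\mathcal U$ obeys the $q$-law for some $q\in[1,\infty]$, or is gross substitutes. Given a demand oracle, an $\epsilon$-equilibrium of any market over $\mathcal U$ can be found with probability at least $2/3$ in time polynomial in $m$, $n$ and $1/\epsilon$. Under a $q$-law, the algorithm makes $O(n^5/\epsilon^4)$ price updates and does not need to know $q$.*

*Proof.* Smooth all consumers with $\omega=\epsilon$, and let $E(y)$ be their total spending on the goods. Give each good a subsidy $\tau$ and define

$$R(y,\tau)=E(y)+\tau\mathbf 1-e^y.$$

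By (2.5),

$$-\nabla_yR=\operatorname{diag}(p)-\nabla E=A(y)+\tau I-\operatorname{diag}(R). \tag{4.1}$$

When $p\le8\cdot\mathbf 1$, this matrix has norm at most $L=8+4n/\epsilon$ in every $\ell_q$.

We estimate $E(y)$ by averaging over independent samples of $\zeta$, and write $\tilde R$ for the resulting estimate of $R$. Each sample lies in $[0,1]^n$. By Hoeffding's inequality, polynomially many samples give any inverse-polynomial accuracy in all of polynomially many rounds, with probability at least $2/3$.

The samples also provide bundles. Let $x$ be optimal for consumer $i$ when her prices, including that of money, are multiplied by $e^\zeta$. Then $e^\zeta\circ x$ is affordable at the original prices. It is $\epsilon$-optimal, by monotonicity and because $e^{\epsilon}(1-\epsilon)\le1$. By quasi-concavity, the same holds for an average of such bundles. The total spending on these averages is exactly the estimate of $E(y)$. Hence (2.2) holds as soon as

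$$\tau\le\frac{\epsilon}{2n},\qquad\|\tilde R\|_\infty\le\frac\tau2. \tag{4.2}$$

*The case of a $q$-law.* Start with $\tau=4$ and $p=4\cdot\mathbf 1$. In each round, compute an estimate with $\|\tilde R-R\|_1\le\tau^2/(32L)$ and put

$$h=\frac{\tau}{8L^2},\qquad y^+=y+h\tilde R,\qquad\tau^+=\tau-\frac{h\tau^2}{64n}.$$

We claim that $\|R(y,\tau)\|_q\le\tau/4$ in every round. Initially $R=E$, whose norm is at most $1$.

Assume the claim in the current round. Then $p\le6\cdot\mathbf 1$ and $\|\tilde R\|_q\le\tau/2$. Along the segment from $y$ to $y^+$, prices stay below $8$, and

$$\|R\|_q\le\frac\tau4+\frac{Lh\tau}{2}\le\frac\tau2.$$

Let $B$ be the average of (4.1) over this segment. Then $B-(\tau/2)I$ is $q$-accretive and $\|B\|_q\le L$. Since $R(y^+,\tau)=R(y,\tau)-hB\tilde R$, Lemma 4.1 gives

$$\|R(y^+,\tau)\|_q\le\Big(1-\frac{h\tau}4\Big)\frac\tau4+\frac{h\tau^2}{32}=\frac\tau4-\frac{h\tau^2}{32}.$$

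Lowering the subsidy adds at most $h\tau^2/64$ to this norm, so $\|R(y^+,\tau^+)\|_q\le\tau^+/4$. This proves the claim.

Each round increases $1/\tau^2$ by at least $1/(256nL^2)$. Therefore (4.2) is reached after $O(n^3L^2/\epsilon^2)=O(n^5/\epsilon^4)$ rounds.

*The case of gross substitutes.* We use the usual ascending procedure. Fix $\tau=\epsilon/(2n)$ and start with $p=\tau\mathbf 1$, so that $R\ge0$. Estimate each coordinate of $R$ to within $\tau/8$. While some $\tilde R_j$ exceeds $\tau/2$, raise that $y_j$ by $\tau/(4L)$.

Such a step lowers $R_j$ by at most $\tau/4$ and lowers no other coordinate. So $R\ge0$ is preserved, and all prices stay at most $1+\tau$. The procedure stops after $O(nL\tau^{-1}\log(1/\tau))$ steps, and then (4.2) holds. □

For smooth demand, the coordinates of (1.2) also lead to high accuracy.

**Theorem 4.2.** *Fix $1<q<\infty$. Consider a market that obeys the $q$-law and whose unsmoothed total spending $E$ is continuously differentiable, with $\|\nabla E\|_q\le L$ for a given $L\ge1$. Finding an $\epsilon$-equilibrium reduces to finding a point with residual at most $\epsilon'$ for an $\ell_q$-contraction of an $n$-dimensional box with factor $1-\nu$. Here $\log(1/\epsilon')$ and $\log(1/\nu)$ are $O(\log(2nL/\epsilon))$, and one evaluation of the contraction uses one evaluation of $E$.*

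*Proof.* Put $\alpha=q-1$, $\tau=\epsilon/(2n)$ and $r=p^{1/\alpha}$. On the box given by $\tau/2\le p_j\le4$, define $Z_j(r)=(E_j+\tau)/p_j-1$. Then

$$-\nabla Z=\alpha\operatorname{diag}(p)^{-1}(A+\tau I)\operatorname{diag}(r)^{-1}.$$

By the computation in (2.8), this matrix and its averages satisfy the hypotheses of Lemma 4.1 with

$$\gamma=\alpha\tau\,4^{-1-1/\alpha},\qquad\Gamma=\alpha(L+2)(2/\tau)^{1+1/\alpha}.$$

So the map $r\mapsto r+hZ(r)$, truncated coordinatewise to the box, is a contraction with $\nu=h\gamma/2$. Its fixed point is a zero of $Z$, because $Z$ points strictly inward on every face. A point with residual at most $\epsilon'=\nu\tau/(8\Gamma)$ lies within $\epsilon'/\nu$ of that zero. There $|p_jZ_j|\le\tau/2$ for all $j$, which gives (2.2) as in (4.2). □

Such fixed points can be computed in time polynomial in the dimension and the two logarithms when $q$ is an even integer [8]; see [24] for other fixed exponents. Nothing below depends on those algorithms.

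## 5. The Markets that Obey No Law

### 5.1. Hardness at constant accuracy

We reduce from threshold games [21]. Given a directed graph, the task is to find numbers $t_v\in[0,1]$ such that, for every vertex $v$,

$$\sum_{u\to v}t_u>\tfrac12+\epsilon_0\ \Rightarrow\ t_v\le\epsilon_0,\qquad\sum_{u\to v}t_u<\tfrac12-\epsilon_0\ \Rightarrow\ t_v\ge1-\epsilon_0. \tag{5.1}$$

There are constants $\epsilon_0>0$ and $d$ for which this is PPAD-hard on graphs with in-degree and out-degree at most $d$; see [9].

**Theorem 5.1.** *Suppose that $\mathcal U$ contains the elementary utilities* (2.3)*, obeys no $q$-law, and is not gross substitutes. Then there is a constant $\epsilon>0$, depending only on $\mathcal U$, for which finding an $\epsilon$-equilibrium of a covered market over $\mathcal U$ is PPAD-hard. For a Fisher family, the third hypothesis follows from the second.*

*Proof.* We build an ideal market and then realize it. All constants will be independent of the graph.

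Some demand matrix has a positive off-diagonal entry, say $J_{12}$. Put $\beta=J_{21}/J_{12}$. Choose $0<\lambda\le1$ with $\lambda|\beta|\le\epsilon_0/2$, and put $\kappa=\lambda\epsilon_0/(4d)$.

*Step 1: the linear part.* For each vertex $v$, of in-degree $d_v$, create two goods $v$ and $\bar v$, called *nodes*. Define a matrix $A$ and a vector $b$ on the nodes by

$$\begin{aligned}(b-Az)_{\bar v}&=-\lambda(z_{\bar v}+z_v),\\ (b-Az)_v&=1-d_v+\sum_{u\to v}z_{\bar u}-\lambda\beta z_{\bar v}.\end{aligned} \tag{5.2}$$

We add consumers whose total demand for the nodes has Jacobian $-A$ at $y=0$.

- For each $v$, a smoothed consumer with matrix $J$ supplies $A_{\bar vv}=\lambda$ and $A_{v\bar v}=\lambda\beta$. Her remaining goods are private and pinned.
- For each edge $u\to v$, a consumer applies the third elementary utility to $(v,\bar u)$, with a shift at which she buys both goods. A suitable budget contributes $-1$ to $A_{v\bar u}$ and nothing to $A_{\bar uv}$.
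- Each diagonal entry is then corrected. A one-good consumer raises it by any desired amount. A copy of the port of Lemma 3.2, shifted to a point where $g'>0$, lowers it by any desired amount.

Let $X_j(y)$ be the demand of these consumers for node $j$, minus its value at $y=0$, when the private goods of the ports clear. The function $X_j$ depends on boundedly many nodes, which we call the neighbors of $j$, and it is continuously differentiable near $0$. Up to relabeling there are finitely many such functions. Since budgets are bounded, there is a constant $C$ with $X_j\le C$ whenever $y_j\ge0$. Choose $\rho>0$ such that $|X_j|\le\kappa/2$ whenever all its arguments lie in $[-\rho,\rho]$.

*Step 2: confining the prices.* The function $g$ is positive, has positive derivative at some point $\bar y$, and tends to zero at $+\infty$. Shift it so that its largest maximizer on $[\bar y,\infty)$ is at $0$. Then

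$$g'(0)=0,\qquad g(y)<g(0)\ \text{ for }y>0,\qquad\sup_{y\ge\rho}g(y)<g(0).$$

Choose $N>0$ such that $N(g(0)-g(y))\ge C$ for all $y\ge\rho$. Let $0<\delta<\min\{\rho,\kappa/(2d)\}$, to be fixed in Step 3. To each node $j$ attach:

- a port with demand $Ng(y_j)$;
- a linear consumer with budget $\kappa$, who is indifferent between $j$ and a private pinned good when $y_j=\delta$;
- a linear consumer with budget larger than the supply of $j$, who is indifferent between $j$ and a private pinned good when $y_j=-\delta$.

Denote the demands of the two linear consumers for $j$ by $U_j$ and $V_j$. Let the supply of $j$ be the demand from Step 1 at $y=0$, plus $Ng(0)+\kappa-\delta b_j$. This is positive because $|b_j|\le d$. The clearing equation is

$$X_j(y)+\delta b_j+N\big(g(y_j)-g(0)\big)+(U_j-\kappa)+V_j=0. \tag{5.3}$$

If $y_j<-\delta$, then $V_j$ alone exceeds the supply. If $y_j\ge\rho$, then $U_j=V_j=0$, and the left side of (5.3) is negative by the choice of $N$. So all nodes have log-prices in $[-\delta,\rho)$, and therefore $|X_j|\le\kappa/2$. Now $y_j>\delta$ would again make the left side negative. We conclude that $z=y/\delta$ has all its coordinates in $[-1,1]$.

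*Step 3: reading the solution.* We have $U_j\le\kappa e^{-y_j}$, with equality if $z_j<1$. We also have $V_j\ge0$, with equality if $z_j>-1$. By (5.3), the quantity

$$\Phi_j=X_j(y)+\delta b_j+N\big(g(y_j)-g(0)\big)+\kappa(e^{-y_j}-1)$$

is non-positive if $z_j<1$ and non-negative if $z_j>-1$. Since $g'(0)=0$,

$$\Phi_j/\delta=(b-Az)_j-\kappa z_j+o(1)$$

uniformly as $\delta\to0$. Fix $\delta$ so that the last term is at most $\kappa$ in absolute value. Then

$$(b-Az)_j>2\kappa\ \Rightarrow\ z_j=1,\qquad(b-Az)_j<-2\kappa\ \Rightarrow\ z_j=-1. \tag{5.4}$$

If $z_{\bar v}+z_v>2\kappa/\lambda$, then (5.2) and (5.4) give $z_{\bar v}=-1$, which contradicts $z_v\le1$. The opposite sign is treated in the same way, so

$$|z_{\bar v}+z_v|\le\frac{2\kappa}{\lambda}=\frac{\epsilon_0}{2d}.$$

Put $t_v=(1+z_v)/2$. By (5.2), the number $(b-Az)_v$ differs from $1-2\sum_{u\to v}t_u$ by at most $\epsilon_0$. As $2\kappa<\epsilon_0$, (5.4) yields

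$$\sum_{u\to v}t_u\ge\tfrac12+\epsilon_0\ \Rightarrow\ t_v=0,\qquad\sum_{u\to v}t_u\le\tfrac12-\epsilon_0\ \Rightarrow\ t_v=1. \tag{5.5}$$

The derivation of (5.5) at $v$ uses only the clearing equations of the nodes within a fixed number of neighbor steps of $v$, and those of their private goods.

*Step 4: realization.* The construction has finitely many types of parts. Fix a sequence of realizations of each type, and use it for all graphs. In the $l$-th realization $W/n=O(l)$. So in an $l^{-2}$-equilibrium, the money spent on each good differs from the value of its supply by $O(1/l)$. In particular, all prices lie between positive constants for large $l$.

Decode such an equilibrium by computing $t_v=(1+\delta^{-1}\log p_v)/2$ to within $1/l$ and truncating it to $[0,1]$. We claim that, for some $l$, this satisfies (5.1) for every graph and every $l^{-2}$-equilibrium.

Otherwise, choose for each $l$ a graph, an $l^{-2}$-equilibrium and a vertex that violates (5.1). Degrees are bounded. So along a subsequence, the bounded part of the market used in Step 3 at that vertex has one fixed type, and the same implication of (5.1) fails. Apply Lemma 2.3 to the consumers of this part. The nodes on its boundary fall under the second alternative of that lemma. In the limit, all clearing equations needed for (5.5) hold, while (5.5) fails. This proves the claim.

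Fix such an $l$ and put $\epsilon=l^{-2}$. The reduction uses finitely many utilities and rational constants, and it runs in polynomial time. The last sentence of the theorem was shown in Section 2.2. □

Theorems 4.1 and 5.1 together give the classification.

**Corollary 5.1.** *Let $\mathcal U$ contain the elementary utilities. If it obeys some $q$-law or is gross substitutes, its markets admit a fully polynomial randomized approximation scheme with a demand oracle. Otherwise, finding an $\epsilon$-equilibrium is PPAD-hard for some constant $\epsilon>0$.*

### 5.2. A continuum of tractable families

It remains to show that the exponents $q\ne2$ are really needed.

**Theorem 5.2.** *For every $1<q<\infty$, there is a strictly concave utility $u_q=\psi_q(x_1)+\log x_2$ that obeys the $q$-law and no other law. Together with the elementary utilities, each $u_q$ falls under Theorem 4.1, while any two distinct $u_q,u_{q'}$ fall under Theorem 5.1.*

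*Proof.* Put $M=2q/(q-1)$ and

$$\phi(t)=\frac{q+1}{2q}+\operatorname{sgn}(t)\,\frac{1-e^{-M|t|}}{2M}.$$

This function is increasing, takes values in a compact subinterval of $(0,1)$, and has $\phi'(t)=e^{-M|t|}/2$. The spending shares $(\phi(y_1),1-\phi(y_1))$ have the matrix

$$J(t)=\begin{pmatrix}\phi-\phi'&0\\ \phi'&1-\phi\end{pmatrix},\qquad J(0)=\frac1{2q}\begin{pmatrix}1&0\\q&q-1\end{pmatrix},$$

where $t=y_1$. With $\vartheta=e^{-M|t|}$, and using $1-\phi(0)=1/M$, we find

$$J(t)=\vartheta J(0)+(1-\vartheta)\operatorname{diag}\Big(\phi(0)+\frac{\operatorname{sgn}t}{2M},\ \frac1M-\frac{\operatorname{sgn}t}{2M}\Big). \tag{5.6}$$

The last diagonal matrix is positive. In particular $\phi'<\phi$, so $x(t)=e^{-t}\phi(t)$ is a decreasing bijection from $\mathbf R$ onto $(0,\infty)$. Define $\psi_q$ by

$$\psi_q'(x(t))=\frac{e^t}{1-\phi(t)}.$$

The right side increases with $t$, so $\psi_q$ is increasing and strictly concave. Also, $x\psi_q'(x)$ lies between positive constants, so $e^{u_q}$ extends continuously to the boundary. The first-order condition $\psi_q'(x_1)/p_1=1/(p_2x_2)$ shows that $u_q$ has the prescribed shares.

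Young's inequality gives $q|v_1||v_2|^{q-1}\le|v_1|^q+(q-1)|v_2|^q$. Thus $J(0)$ is $q$-accretive, and by (5.6) so is every $J(t)$.

Suppose that $J(0)$ is $\tilde q$-accretive for a finite $\tilde q$. Taking $v=(-\xi,1)$ in (2.6) gives

$$\xi^{\tilde q}-q\xi+q-1\ge0,\qquad\forall\xi>0.$$

The left side vanishes at $\xi=1$, so its derivative $\tilde q-q$ vanishes there too. Finally, the second row of $J(0)$ is not diagonally dominant, which excludes $\tilde q=\infty$. □

The classification also determines which non-homogeneous consumers can be added to the homogeneous markets of [4, 13].

**Corollary 5.2.** *Let $\mathcal U$ contain the elementary utilities and the Leontief utility $\min\{x_1,x_2\}$. If $\mathcal U$ obeys the classical law of demand, that is, the $2$-law, then Theorem 4.1 applies. Otherwise, finding an $\epsilon$-equilibrium is PPAD-hard for some constant $\epsilon>0$.*

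*Proof.* The Leontief utility has $J=\sigma\sigma^T$, where $\sigma$ is any positive share vector, so it is not gross substitutes. Take $\sigma=(1,2)/3$. The first row is not diagonally dominant, which excludes $q=\infty$. For finite $q$, (2.6) with $v=(-\xi,1)$ requires $(2-\xi)(2-\xi^{q-1})\ge0$ for all $\xi>0$, which forces $q=2$. Now apply Corollary 5.1. □
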